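# Weakest Intermediate Predicate Logics for Strongly Equivalent First-Order Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

De Jongh and Hendriks proved that **KC**, the logic of the weak excluded middle, is the weakest intermediate logic that characterizes strong equivalence of propositional programs with nested expressions. We solve the corresponding problem for first-order programs, with answer sets taken over arbitrary domains. A language of rules is given by the connectives and quantifiers allowed in bodies and by those allowed in heads. For every such language that allows conjunction and negation in bodies, we axiomatize the weakest intermediate predicate logic in which equivalence coincides with strong equivalence. Exactly ten logics occur without equality, and exactly eight with equality.

## 1 Introduction

The rules of a logic program usually contain variables. One may regard such a rule as an abbreviation for its ground instances and work in propositional logic. One may also keep the variables and read the rule as a first-order sentence. The second reading allows quantifiers inside a rule, for instance in the body, as in Lloyd and Topor (1984), or in the head, as in $P(x)\to\exists y\,R(x,y)$. The answer set semantics of Gelfond and Lifschitz (1988) has been extended to all such sentences, over arbitrary domains (Pearce and Valverde 2008; Ferraris et al. 2011). That is the semantics used here.

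Two programs are *strongly equivalent* if they have the same answer sets whatever rules are added to both. For propositional programs this relation is equivalence in **G3**, the logic of here-and-there (Lifschitz et al. 2001). De Jongh and Hendriks (2003) asked how much of **G3** is needed. For rules whose bodies and heads are built with $\wedge,\vee,\neg$, they showed that the weakest intermediate logic that will do is **KC**, which adds $\neg A\vee\neg\neg A$ to intuitionistic logic.

For first-order programs, Lifschitz et al. (2007) showed that strong equivalence is equivalence in the quantified logic of here-and-there. Apart from axioms for equality, they axiomatized that logic by the schemes
$$A\vee(A\to B)\vee\neg B\qquad\text{and}\qquad\exists x\,(A(x)\to\forall y\,A(y)).$$
These schemes are used in current deductive systems and theorem provers (Fandinno and Lifschitz 2025; Otten and Schaub 2026). To our knowledge, the first-order counterpart of the question of de Jongh and Hendriks has not been answered.

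The obvious candidate, the least predicate extension **QKC** of **KC**, is too weak in general. The rule $\neg\neg\exists xP(x)\to\exists x\neg\neg P(x)$ is strongly equivalent to the empty program, but it is not derivable in **QKC**. The answer turns out to depend on which operators may occur in bodies and which in heads.

Our main result (theorem 15) gives the weakest logic for every choice of these two sets of operators, provided that $\wedge$ and $\neg$ are allowed in bodies. Without equality, exactly ten logics occur. Some of the cases are as follows.

- For normal, disjunctive and nested programs with variables, the weakest logic is **QKC**.
- If $\exists$ is also allowed inside rules, one has to add $\neg\neg\exists xA\to\exists x\neg\neg A$ and nothing more.
- If bodies and heads are built freely with $\wedge,\vee,\neg,\forall,\exists$, one has to add the constant domain axiom and the double negation shift. The result is still strictly weaker than quantified here-and-there.
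- If bodies are built with $\wedge,\neg,\forall,\exists$ and heads are atomic, the constant domain axiom is needed only under the hypothesis that some negated formula distinguishes two objects. This weakening of the axiom appears to be new.

The main theorem of de Jongh and Hendriks is the propositional part of the first case.

We take two ideas from their paper. One is to pass from a countermodel to a pair consisting of one world and a terminal world above it. The other is to recover an axiom by substitution in a strong equivalence. Their use of Kripke completeness does not carry over, since at least five of our ten logics are Kripke incomplete (corollary 18). We therefore work with theories in the style of Henkin, as Lifschitz et al. (2007) did. The main new steps are lemmas 9 and 10, which supply counterexamples to underivable universal sentences without the full constant domain axiom.

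Classifying fragments by the positions of their operators goes back to Orevkov (1968), who compared classical with intuitionistic logic in this way; see also Nadathur (2000). The completeness of our strongest logic is known, up to the choice of axioms (Shimura 1993; Lifschitz et al. 2007). The two cases with no essential quantifiers inside rules could also be obtained from the propositional results by Herbrand's theorem.

## 2 Preliminaries

We use a countable signature with infinitely many predicate symbols of each arity, including arity 0. Constants and function symbols are allowed. Equality is absent until the end of section 5. Formulas are built from atoms, $\top$ and $\bot$ by the *operators* $\wedge,\vee,\neg,\to,\forall,\exists$. For a set $S$ of operators, $[S]$ is the set of formulas that use only operators from $S$. The constants $\top$ and $\bot$ are always allowed.

An *intermediate predicate logic* is a set of classically valid formulas that contains intuitionistic predicate logic **IQC** and is closed under modus ponens, generalization, and substitution of formulas (possibly with parameters) for predicate symbols. For sentences, $\Gamma\vdash_\Lambda A$ means that $B\to A$ belongs to $\Lambda$ for some finite conjunction $B$ of members of $\Gamma$. Two sets of sentences are *equivalent in* $\Lambda$ if each derives all members of the other.

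We need the following schemes. In the last two, $x$ is not free in $B$.

$$
\begin{array}{ll}
\mathrm{WEM} & \neg A\vee\neg\neg A\\
\mathrm{HOS} & A\vee(A\to B)\vee\neg B\\
\mathrm{E} & \neg\neg\exists xA\to\exists x\neg\neg A\\
\mathrm{DNS} & \forall x\neg\neg A\to\neg\neg\forall xA\\
\mathrm{CD} & \forall x(A\vee B)\to\forall xA\vee B\\
\mathrm{CD}_2 & \exists y\neg C\wedge\exists y\neg\neg C\to\big(\forall x(A\vee B)\to\forall xA\vee B\big)
\end{array}
$$

HOS is a form of the axiom of Hosoi (1966). The schemes E, DNS and CD are well known; see Gabbay et al. (2009). Put $\mathbf{QKC}=\mathbf{IQC}+\mathrm{WEM}$ and $\mathbf{QG3}=\mathbf{IQC}+\mathrm{HOS}$. Taking $\neg A$ for $B$ in HOS shows that $\mathbf{QKC}\subseteq\mathbf{QG3}$.

A logic given by these schemes makes sense in any signature, and adding constants is conservative. If $c$ does not occur in $\Gamma$, $A(x)$ or $G$, then $\Gamma\vdash A(c)$ implies $\Gamma\vdash\forall xA$, and $\Gamma,A(c)\vdash G$ implies $\Gamma,\exists xA\vdash G$.

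**Lemma 1.**

1. Over **IQC**, the schemes E and DNS together are equivalent to the scheme $\neg\forall xA\to\exists x\neg A$.
2. $\mathbf{QKC}+\mathrm{CD}$ contains E and $\mathrm{CD}_2$.
3. $\mathbf{QG3}+\mathrm{CD}=\mathbf{QG3}+\mathrm{E}+\mathrm{DNS}$.

*Proof.* (1) From $\neg\forall xA$, DNS gives $\neg\forall x\neg\neg A$, which is equivalent to $\neg\neg\exists x\neg A$. Then E gives $\exists x\neg A$. Conversely, the scheme applied to $\neg A$ gives E. It also gives DNS, since $\exists x\neg A$ contradicts $\forall x\neg\neg A$.

(2) $\mathrm{CD}_2$ is a weakening of CD. By WEM we have $\forall x(\neg A\vee\exists x\neg\neg A)$, and by CD we get $\forall x\neg A\vee\exists x\neg\neg A$. This implies E.

(3) First work in $\mathbf{QG3}+\mathrm{CD}$, which contains E by (2). Assume $\forall x\neg\neg A(x)$ and $\neg\forall xA(x)$. Since $\neg A(x)$ is excluded, HOS gives $A(y)\vee(A(y)\to A(x))$ for all $x,y$. By CD we get $A(y)\vee\forall x(A(y)\to A(x))$. The second disjunct implies $\neg A(y)$, which is excluded. So $\forall yA(y)$, a contradiction. This proves DNS.

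Now work in $\mathbf{QG3}+\mathrm{E}+\mathrm{DNS}$ and assume $\forall x(A\vee B)$. By HOS we have $B$, or $B\to\forall xA$, or $\neg\forall xA$. In the second case $\forall xA$ follows. In the third, (1) gives $\exists x\neg A$, and $B$ follows. ∎

A *Kripke frame* is a rooted partial order with a nonempty domain $D_u$ at each node $u$, such that $u\le v$ implies $D_u\subseteq D_v$. Models and truth at a node are defined as usual. If all instances of some schemes hold in a model, so do all theorems of the logic they axiomatize.

## 3 Answer sets and languages of rules

A *here-and-there model* $\langle Y,X\rangle$ consists of two classical structures with the same domain and the same interpretation of function symbols, such that $P^Y\subseteq P^X$ for every predicate symbol $P$. We regard it as a Kripke model with $Y$ below $X$, and write $\langle Y,X\rangle\models A$ for truth at the root. In particular,
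$$\langle Y,X\rangle\models\neg A\iff X\not\models A.$$

We write $\Pi\models A$ if $A$ holds in all here-and-there models of $\Pi$. All six schemes hold in these models. For WEM, E and DNS this follows from the displayed equivalence and the constant domain. CD and $\mathrm{CD}_2$ hold because the domain is constant. HOS holds because there is only one node above the root.

**Definition 2.** Let $\beta$ and $\eta$ be sets of operators with $\wedge,\neg\in\beta$. The language $L(\beta,\eta)$ consists of the universal closures of the formulas $A\to B$ with *body* $A\in[\beta]$ and *head* $B\in[\eta]$. These sentences are *rules*. A *program* is a set of rules, finite or infinite.

The universal closure and the main implication are available whatever $\beta$ and $\eta$ are. When listing rules we omit the closure, and we write $B$ for $\top\to B$. From now on $L$ denotes a language $L(\beta,\eta)$.

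**Definition 3.** A structure $X$ is an *answer set* of $\Pi$ if $\langle X,X\rangle\models\Pi$ and there is no $Y\ne X$ with $\langle Y,X\rangle\models\Pi$. Programs $\Pi_1,\Pi_2\subseteq L$ are *strongly equivalent* if $\Pi_1\cup\Pi$ and $\Pi_2\cup\Pi$ have the same answer sets for every program $\Pi$ in $L$. Here $\Pi$ may use new predicate symbols.

The next theorem is due to Lifschitz et al. (2007). We include a proof to show that the added rules can be taken from the smallest of our languages.

**Theorem 4.** Programs in $L$ are strongly equivalent iff they have the same here-and-there models.

*Proof.* The direction from right to left is immediate. For the other, suppose that $\langle Y,X\rangle$ satisfies $\Pi_1$ but not $\Pi_2$. Then $X\models\Pi_1$.

If $X\not\models\Pi_2$, let $\Pi$ consist of the rules $\neg\neg P(\vec x)\to P(\vec x)$ for all $P$. Then $X$ is an answer set of $\Pi_1\cup\Pi$ and not of $\Pi_2\cup\Pi$.

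If $X\models\Pi_2$, then $Y\neq X$. For each $P$ add a new symbol $P'$, interpreted as $P^Y$ in both structures. For all old symbols $P,Q$, let $\Pi$ contain
$$\neg\neg P'(\vec x)\to P'(\vec x),\qquad P'(\vec x)\to P(\vec x),\qquad P(\vec x)\wedge\neg P'(\vec x)\wedge\neg\neg Q(\vec y)\to Q(\vec y).$$
Then $\langle Z,X\rangle\models\Pi$ iff $Z=Y$ or $Z=X$. So $X$ is an answer set of $\Pi_2\cup\Pi$ and not of $\Pi_1\cup\Pi$. ∎

The classification depends on three conditions, which describe how $\forall$ can interact with other operators.

- $(\forall\neg)$: $\forall\in\beta$, or $\{\forall,\neg\}\subseteq\eta$, or $\{\forall,\to\}\subseteq\eta$.
- $(\forall\vee)$: $\{\forall,\vee\}\subseteq\beta$, or $\{\forall,\vee\}\subseteq\eta$, or both $\forall\in\beta$ and $\vee\in\eta$.
- $(\forall\exists)$: $\{\forall,\exists\}\subseteq\beta$, or $\{\forall,\exists\}\subseteq\eta$, or both $\forall\in\beta$ and $\exists\in\eta$.

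We call $\forall$ *idle* if none of the three holds. Equivalently, $\forall\notin\beta$, and either $\forall\notin\eta$ or $\eta\subseteq\{\wedge,\forall\}$.

**Definition 5.** The logic $\mathbf W(L)$ is given by the following table. Every language belongs to exactly one row, and the last column shows that every row occurs.

| Row | $\to$ in $\beta\cup\eta$ | Further conditions | $\mathbf W(L)$ | Example: $\beta$; $\eta$ |
|---|---|---|---|---|
| 1 | no | $\forall$ idle, $\exists\notin\beta\cup\eta$ | **QKC** | $\{\wedge,\vee,\neg\}$; $\{\wedge,\vee,\neg\}$ |
| 2 | no | $\forall$ idle, $\exists\in\beta\cup\eta$ | **QKC** + E | $\{\wedge,\neg\}$; $\{\wedge,\exists\}$ |
| 3 | no | $(\forall\neg)$ only | **QKC** + E + DNS | $\{\wedge,\neg,\forall\}$; $\emptyset$ |
| 4 | no | $(\forall\exists)$ only | **QKC** + E + CD₂ | $\{\wedge,\neg\}$; $\{\forall,\exists\}$ |
| 5 | no | $(\forall\exists)$, $(\forall\neg)$, not $(\forall\vee)$ | **QKC** + E + CD₂ + DNS | $\{\wedge,\neg,\forall,\exists\}$; $\emptyset$ |
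| 6 | no | $(\forall\vee)$, not $(\forall\neg)$ | **QKC** + CD | $\{\wedge,\neg\}$; $\{\vee,\forall\}$ |
| 7 | no | $(\forall\vee)$, $(\forall\neg)$ | **QKC** + CD + DNS | $\{\wedge,\vee,\neg,\forall,\exists\}$; the same |
| 8 | yes | $\forall$ idle, $\exists\notin\beta\cup\eta$ | **QG3** | $\{\wedge,\neg,\to\}$; $\emptyset$ |
| 9 | yes | $\forall$ idle, $\exists\in\beta\cup\eta$ | **QG3** + E | $\{\wedge,\neg,\to,\exists\}$; $\emptyset$ |
| 10 | yes | $\forall$ not idle | **QG3** + E + DNS | $\{\wedge,\neg,\to,\forall\}$; $\emptyset$ |

Call an occurrence of an operator in a body or head *outer* if it is not in the scope of a negation.

**Lemma 6.** Every rule of $L$ is equivalent in **IQC** to a finite set of rules of $L$ with these properties:

1. if $\eta\subseteq\{\wedge,\neg,\forall\}$, no head contains an outer $\forall$;
2. if neither $\forall$ nor $\to$ is in $\beta$, no body contains an outer $\vee$.

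In particular, if $\forall$ is idle, it occurs in none of their bodies and heads.

*Proof.* For (1), repeatedly split a rule $A\to B\wedge C$ into two rules, and replace $A\to\forall xB$ by $A\to B$ after renaming $x$ so that it is not free in $A$. For (2), distribute $\wedge$ and $\exists$ over the outer disjunctions of the body. Then repeatedly split a rule $A\vee A'\to B$ into two rules. ∎

## 4 Stable inference in intermediate predicate logics

We first show that $\mathbf W(L)$ derives every rule of $L$ that follows from a program in $L$. In lemmas 8–12, $\Lambda$ is an extension of **QKC** by some of our schemes, and $\vdash$ stands for $\vdash_\Lambda$.

**Definition 7.** A set $\Gamma$ of sentences is *decisive* for a signature if it is consistent and, for each sentence $A$ of that signature, $\Gamma\vdash\neg A$ or $\Gamma\vdash\neg\neg A$. A *theory* is a consistent set $w$ of sentences that is closed under $\vdash$. It is

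- *prime* if $A\vee B\in w$ implies $A\in w$ or $B\in w$;
- *$\exists$-witnessed* if $\exists xA\in w$ implies $A(t)\in w$ for some closed term $t$;
- *$\forall$-witnessed* if $\forall xA\notin w$ implies $A(t)\notin w$ for some closed term $t$.

By WEM, a prime theory is decisive.

In the next three lemmas, $\Gamma\cup\{G\}$ is a set of sentences in a countable signature $\sigma$, and $\Gamma\nvdash G$. A *separating theory* is a theory $w$ with $\Gamma\subseteq w$ and $G\notin w$, in a signature obtained from $\sigma$ by adding countably infinitely many constants. The first lemma is standard; its second part goes back to Görnemann (1971).

**Lemma 8.** There is a prime, $\exists$-witnessed separating theory. If $\Gamma$ derives all closed instances of CD, including those with new constants, it can also be taken $\forall$-witnessed.

*Proof.* List the sentences of the extended signature as $A_0,A_1,\dots$. Starting from $\Gamma$ and $G$, we define $\Gamma_n$ and $G_n$ with $\Gamma_n\nvdash G_n$. At stage $n$, let $c$ be a new constant not occurring in $\Gamma_n$, $G_n$ or $A_n$.

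If $\Gamma_n,A_n\nvdash G_n$, keep $G_n$ and add $A_n$ to $\Gamma_n$. When $A_n=\exists xB$, add $B(c)$ as well.

Otherwise keep $\Gamma_n$ and put $G_{n+1}=G_n\vee A_n$. When CD is available and $A_n=\forall xB$, put $G_{n+1}=G_n\vee A_n\vee B(c)$ instead. This is still underivable, for otherwise generalization and CD would give $\Gamma_n\vdash G_n\vee A_n$, and hence $\Gamma_n\vdash G_n$.

The union $w$ of the $\Gamma_n$ derives no $G_n$. Any two sentences outside $w$ are disjuncts of one $G_n$. So $w$ is a prime theory, and the construction provides the witnesses. ∎

Without CD we cannot keep a growing disjunction underivable in this way. Instead we give up primeness and arrange that every step is conservative. A counterexample to a universal sentence, once chosen, then stays underivable.

**Lemma 9.** If $\Lambda$ contains E, there is a decisive, $\forall$-witnessed separating theory.

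*Proof.* We use two observations.

(i) *If $\Delta\nvdash F$, there is a set $N$ of negated sentences such that $\Delta\cup N$ is decisive for the given signature and does not derive $F$.*

Take $N$ maximal with $\Delta\cup N\nvdash F$. If $N$ contained neither $\neg A$ nor $\neg\neg A$, adding either would yield $F$. By WEM, $\Delta\cup N$ would derive $F$.

(ii) *Let $\Delta$ be a set of $\tau$-sentences that is decisive for $\tau$, and let $c$ be a new constant. If $N$ is a set of negated sentences of $\tau\cup\{c\}$ and $\Delta\cup N$ is consistent, then $\Delta\cup N$ derives the same $\tau$-sentences as $\Delta$.*

Suppose $\Delta\cup N$ derives a $\tau$-sentence $F$. A finite conjunction of negations is equivalent to a negation. So there is a $\tau$-formula $A(x)$ with $N\vdash\neg A(c)$ and $\Delta,\neg A(c)\vdash F$. Hence $\Delta,\exists x\neg A\vdash F$. By consistency, $\Delta\nvdash\neg\exists x\neg A$. Since $\Delta$ is decisive, $\Delta\vdash\neg\neg\exists x\neg A$. Now E gives $\Delta\vdash\exists x\neg A$, and so $\Delta\vdash F$.

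Let $\sigma_n=\sigma\cup\{c_0,\dots,c_{n-1}\}$. List the formulas of $\bigcup_n\sigma_n$ with at most one free variable as $A_0(x),A_1(x),\dots$, with repetitions, so that $A_n$ is a $\sigma_n$-formula. By (i), extend $\Gamma$ to a set $\Gamma_0$ that is decisive for $\sigma$ and does not derive $G$.

Given $\Gamma_n$, decisive for $\sigma_n$, let $F_n$ be $A_n(c_n)$ if $\Gamma_n\nvdash\forall xA_n$, and $\bot$ otherwise. Then $\Gamma_n\nvdash F_n$. By (i), add negated sentences to obtain $\Gamma_{n+1}$, decisive for $\sigma_{n+1}$, with $\Gamma_{n+1}\nvdash F_n$.

Let $w$ be the set of consequences of $\bigcup_n\Gamma_n$. By (ii), a $\sigma_n$-sentence is in $w$ iff $\Gamma_n$ derives it. Thus $G\notin w$ and $w$ is decisive. Also, $\forall xA_n\notin w$ implies $A_n(c_n)\notin w$. ∎

To obtain both kinds of witnesses we use $\mathrm{CD}_2$.

**Lemma 10.** If $\Lambda$ contains E and $\mathrm{CD}_2$, there is a decisive separating theory that is both $\exists$-witnessed and $\forall$-witnessed.

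*Proof.* By observation (i) we may assume that $\Gamma$ is decisive for $\sigma$. For each $\sigma$-formula $C(y,\vec z)$ consider the sentence
$$S_C=\exists\vec z\,\exists y\,\exists y'\,\big(\neg C(y,\vec z)\wedge\neg\neg C(y',\vec z)\big).$$

Suppose first that $\Gamma\vdash\neg\neg S_C$ for some $C$. Repeated use of E moves the double negation inside the quantifiers. There it can be dropped, since it stands before a conjunction of negations. So $\Gamma\vdash S_C$. By $\mathrm{CD}_2$, $\Gamma$ derives every closed instance of CD, and lemma 8 applies.

Otherwise $\Gamma\vdash\neg S_C$ for every $C$. So $\Gamma$ derives the closure of $\neg C(y,\vec z)\to\neg C(y',\vec z)$ for every $C$. Changing one argument at a time, we obtain
$$\Gamma\vdash\neg C(\vec c)\leftrightarrow\neg\exists\vec y\,C(\vec y)$$
for every $\sigma$-formula $C(\vec y)$ and all new constants $\vec c$. The right side is a negated $\sigma$-sentence. Hence $\Gamma$, and every consistent extension of it, is decisive for any extension of $\sigma$ by constants.

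Now let $\sigma_n=\sigma\cup\{c_i,d_i\mid i<n\}$, and list the formulas $A_n(x)$ as in lemma 9. Put $\Gamma_0=\Gamma$. Let $\Gamma_{n+1}=\Gamma_n\cup\{A_n(d_n)\}$ if $\Gamma_n\vdash\exists xA_n$, and $\Gamma_{n+1}=\Gamma_n$ otherwise. Let $w$ be the set of consequences of the union.

A sentence containing none of $d_n,d_{n+1},\dots$ is in $w$ iff $\Gamma_n$ derives it. So $G\notin w$, and $w$ is decisive. If $\exists xA_n\in w$, then $A_n(d_n)\in w$. If $\forall xA_n\notin w$, then $\Gamma_n\nvdash A_n(c_n)$, and so $A_n(c_n)\notin w$. ∎

A decisive theory $w$ determines a here-and-there model. Put $w^*=\{A\mid\neg\neg A\in w\}$. The domain is the set of closed terms, each denoting itself. An atom is true in $Y$ iff it is in $w$, and true in $X$ iff it is in $w^*$. Call a sentence $A$

- *correct there* if $X\models A\iff A\in w^*$;
- *correct here* if $\langle Y,X\rangle\models A\iff A\in w$.

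**Lemma 11.** Let $w$ be a decisive theory. Every quantifier-free sentence is correct there. If moreover $\Lambda$ contains E, and $w$ is $\exists$-witnessed or $\forall$-witnessed, then:

1. every sentence without $\forall$ is correct there;
2. every sentence of $[\wedge,\vee,\forall,\exists]$ that belongs to $w^*$ is true in $X$;
3. if $\Lambda$ contains DNS, every sentence is correct there.

*Proof.* The set $w^*$ is consistent and closed under $\vdash$. As $w$ is decisive, $w^*$ contains exactly one of $A$ and $\neg A$, for each sentence $A$. So membership in $w^*$ obeys the classical truth tables. This proves the first statement.

Under the further assumptions, $\exists xA\in w^*$ iff $A(t)\in w^*$ for some $t$. The direction from right to left is clear, so let $\neg\neg\exists xA\in w$. If $w$ is $\exists$-witnessed, apply E and take a witness. If $w$ is $\forall$-witnessed, note that $\forall x\neg A\notin w$. Then $\neg A(t)\notin w$ for some $t$, and hence $\neg\neg A(t)\in w$.

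Also, $\forall xA\in w^*$ implies $A(t)\in w^*$ for all $t$. Now (1) and (2) follow by induction.

For (3), suppose $\forall xA\notin w^*$. Then $\neg\forall xA\in w^*$, and $\exists x\neg A\in w^*$ by lemma 1(1). So $A(t)\notin w^*$ for some $t$, which supplies the remaining induction step. ∎

**Lemma 12.** Let $w$ be a decisive theory.

1. Atoms, $\top$ and $\bot$ are correct here.
2. Correctness here is preserved by $\wedge$, and also by $\vee$ if $w$ is prime.
3. Suppose all $A(t)$ are correct here. Then so is $\exists xA$ if $w$ is $\exists$-witnessed, and so is $\forall xA$ if $w$ is $\forall$-witnessed.
4. If $A$ is correct there, then $\neg A$ is correct here.
5. Suppose $\Lambda$ contains HOS and $w$ is prime. If $A$ and $B$ are correct both here and there, then $A\to B$ is correct here.

*Proof.* Items (1)–(3) are immediate, since the domain is constant. For (4),
$$\langle Y,X\rangle\models\neg A\iff X\not\models A\iff\neg\neg A\notin w\iff\neg A\in w.$$

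For (5), $\langle Y,X\rangle\models A\to B$ holds iff $A\in w$ implies $B\in w$, and $A\in w^*$ implies $B\in w^*$. Both implications hold if $A\to B\in w$. Conversely, assume both. By HOS and primeness, $w$ contains $A$, $A\to B$ or $\neg B$. If $A\in w$, then $B\in w$. If $\neg B\in w$, then $B\notin w^*$, so $A\notin w^*$, and hence $\neg A\in w$. In each case $A\to B\in w$. ∎

**Theorem 13.** Let $\Pi\subseteq L$ and $R\in L$. Then $\Pi\vdash_{\mathbf W(L)}R$ iff $\Pi\models R$.

*Proof.* Soundness was noted in section 3. For the converse let $\Lambda=\mathbf W(L)$. We may assume that $R$ and the rules of $\Pi$ have the form given by lemma 6.

Let $R=\forall\vec x(A\to B)$ and suppose $\Pi\nvdash R$. Take new constants $\vec c$, and put $\Gamma=\Pi\cup\{A(\vec c)\}$ and $G=B(\vec c)$. Then $\Gamma\nvdash G$. We choose a decisive separating theory $w$ according to the row of $L$.

- *Rows 6, 7 and 10.* Here $\Lambda$ contains CD, in row 10 by lemma 1(3). By lemma 8, take $w$ prime, $\exists$-witnessed and $\forall$-witnessed.
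- *Rows 4 and 5.* Here $\forall\in\beta\cup\eta$ and $(\forall\vee)$ fails. So $\vee\notin\eta$, and $\vee\in\beta$ only if $\forall\notin\beta$. By lemma 6 there is no outer $\vee$. By lemma 10, take $w$ both $\exists$-witnessed and $\forall$-witnessed.
- *Row 3 with $\forall\in\beta$.* Neither $\vee$ nor $\exists$ is in $\beta\cup\eta$. By lemma 9, take $w$ $\forall$-witnessed.
- *Row 3 with $\forall\notin\beta$, and rows 1, 2, 8 and 9.* In the first case $\eta\subseteq\{\wedge,\neg,\forall\}$, and in the others $\forall$ is idle. By lemma 6 there is no outer $\forall$. By lemma 8, take $w$ prime and $\exists$-witnessed.

Thus $w$ always has the properties that lemma 12 requires for the outer operators that occur.

Next apply lemma 11. In rows 3, 5, 7 and 10, all sentences are correct there. In rows 1 and 8, bodies and heads are quantifier-free. In rows 2 and 9 they contain no $\forall$, and $\Lambda$ contains E. So in these eight rows all closed instances of subformulas of bodies and heads are correct there.

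In rows 4 and 6, $\Lambda$ contains E and $(\forall\neg)$ fails. So $\forall\notin\beta$ and $\forall\in\eta\subseteq\{\wedge,\vee,\forall,\exists\}$. Hence lemma 11(1) applies to the subformulas of bodies, and lemma 11(2) applies to heads. These heads contain no negations or implications.

In all ten rows, induction using lemma 12 now shows that every closed instance of a body or head is correct here.

Let $A'\to B'$ be a closed instance of a rule of $\Pi$. It belongs to $w$ and to $w^*$. If $X\models A'$, then $A'\in w^*$, so $B'\in w^*$, and so $X\models B'$. If $\langle Y,X\rangle\models A'$, then $A'\in w$, so $B'\in w$, and so $\langle Y,X\rangle\models B'$. Therefore $\langle Y,X\rangle\models\Pi$. Finally, $A(\vec c)\in w$ and $B(\vec c)\notin w$, so $\langle Y,X\rangle\not\models R$. ∎

It remains to show that every axiom of $\mathbf W(L)$ is forced by strong equivalences within $L$.

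**Lemma 14.** Let $\Lambda$ be an intermediate predicate logic in which any two strongly equivalent finite programs of $L$ are equivalent. Then $\Lambda$ contains:

1. WEM;
2. HOS, if $\to$ is in $\beta\cup\eta$;
3. E, if $\exists\in\beta\cup\eta$;
4. E and DNS, if $(\forall\neg)$ holds;
5. CD, if $(\forall\vee)$ holds;
6. $\mathrm{CD}_2$, if $(\forall\exists)$ holds;
7. E and DNS, if $\to$ is in $\beta\cup\eta$ and $\forall$ is not idle.

*Proof.* Suppose $\Pi\cup\{R\}\subseteq L$ is finite and $\Pi\models R$. Then $\Pi$ and $\Pi\cup\{R\}$ are strongly equivalent. So $\Lambda$ contains $\bigwedge\Pi\to R$ and all its substitution instances. We list suitable entailments below; each rule in them is universally closed separately. It suffices to obtain each scheme for predicate letters.

(1) As in de Jongh and Hendriks (2003), use
$$p\wedge r\to s,\quad\neg p\to q,\quad\neg r\to q\ \models\ \neg s\to q.$$
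Substitute $\neg p$ for $r$, $\bot$ for $s$, and $\neg p\vee\neg\neg p$ for $q$.

(2) Since HOS holds in here-and-there models,
$$p\to r,\quad(p\to q)\to r,\quad\neg q\to r\ \models\ r.$$
If $\to$ is allowed only in heads, read the second premise as a head with body $\top$. Substitute $p\vee(p\to q)\vee\neg q$ for $r$.

(3) According as $\exists\in\beta$ or $\exists\in\eta$, use one of these consequences of E:
$$\neg\neg P(x)\to q\ \models\ \neg\neg\exists xP(x)\to q,$$
$$\neg\neg P(x)\to q,\quad r\to\exists xP(x)\ \models\ \neg\neg r\to q.$$
Substitute $\exists x\neg\neg P(x)$ for $q$ and $\exists xP(x)$ for $r$.

(4) One of the following rules, which are equivalent in **IQC**, belongs to $L$:
$$r\wedge\forall xP(x)\to\bot,\qquad r\to\neg\forall xP(x),\qquad r\to(\forall xP(x)\to\bot).$$
By lemma 1(1), that rule and $\neg P(x)\to q$ together entail $r\to q$. Substitute $\neg\forall xP(x)$ for $r$ and $\exists x\neg P(x)$ for $q$. Then apply lemma 1(1) again.

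(5) Let $\Delta=\{\forall xP(x)\to r,\ q\to r\}$. For the three alternatives in $(\forall\vee)$, in order, use these consequences of CD:
$$\Delta\ \models\ \forall x(P(x)\vee q)\to r,$$
$$P(x)\vee q\ \models\ \forall xP(x)\vee q,$$
$$\Delta,\quad P(x)\vee q\ \models\ r.$$
Substitute $\forall xP(x)\vee q$ for $r$.

(6) We imitate the disjunction in (5) by an existential quantifier. Let $\Theta$ consist of the four rules
$$
\begin{array}{ll}
Q(x,y)\wedge\neg S(y)\to P(x),\qquad & Q(x,y)\wedge\neg\neg S(y)\to q,\\
P(x)\wedge\neg S(y)\to Q(x,y), & q\wedge\neg\neg S(y)\to Q(x,y).
\end{array}
$$
For the three alternatives in $(\forall\exists)$, in order, use
$$\Theta,\ \Delta\ \models\ \forall x\exists yQ(x,y)\to r,$$
$$\Theta,\ \exists yQ(x,y)\ \models\ \neg S(u)\wedge\neg\neg S(v)\to\exists y\forall xQ(x,y),$$
$$\Theta,\ \Delta,\ \exists yQ(x,y)\ \models\ r.$$
To verify these, note that $\Theta$ and $\forall x\exists yQ(x,y)$ give $\forall x(P(x)\vee q)$ by WEM, and then $\forall xP(x)\vee q$ by CD. For the second entailment, take $y=u$ if $\forall xP(x)$ holds and $y=v$ if $q$ holds.

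Now substitute $\forall xP(x)\vee q$ for $r$, and
$$(P(x)\wedge\neg S(y))\vee(q\wedge\neg\neg S(y))$$
for $Q(x,y)$. The members of $\Theta$ and $\Delta$ become theorems of **IQC**. Assume $\exists y\neg S(y)$, $\exists y\neg\neg S(y)$ and $\forall x(P(x)\vee q)$. The substituted form of $\forall x\exists yQ(x,y)$ follows.

The first and third entailments then give $\forall xP(x)\vee q$ in $\Lambda$ directly. The second gives the substituted form of $\exists y\forall xQ(x,y)$. For a witness $y$, $\neg S(y)$ implies $\forall xP(x)$ and $\neg\neg S(y)$ implies $q$. By (1), we again obtain $\forall xP(x)\vee q$.

(7) If $(\forall\neg)$ holds, use (4). If $(\forall\vee)$ holds, use (2), (5) and lemma 1(3). Otherwise $\{\forall,\exists\}\subseteq\eta$ and $\to$ is in $\beta$, and E follows from (3). We have
$$(P(y)\to P(x))\to Q(x,y)\ \models\ \exists y\forall xQ(x,y),$$
as one sees by choosing $y$ so that $P(y)$ holds at as few of the two nodes as possible. Substituting $P(y)\to P(x)$ for $Q(x,y)$ gives $\exists y(P(y)\to\forall xP(x))$. For such a $y$, $\neg\neg P(y)$ implies $\neg\neg\forall xP(x)$. This yields DNS. ∎

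We can now state the main result.

**Theorem 15.** Let $L=L(\beta,\eta)$ be a language without equality, with $\wedge,\neg\in\beta$. Programs in $L$ are strongly equivalent iff they are equivalent in $\mathbf W(L)$. Every intermediate predicate logic with this property, even for finite programs only, contains $\mathbf W(L)$.

*Proof.* The first statement follows from theorems 4 and 13. The second follows by comparing lemma 14 with the table in definition 5. ∎

**Corollary 16.** For programs without equality, the weakest intermediate predicate logic that characterizes strong equivalence is:

1. **QKC**, for normal programs with variables and for every class of programs between these and the programs with bodies and heads in $[\wedge,\vee,\neg]$;
2. $\mathbf{QKC}+\mathrm{CD}+\mathrm{DNS}$, for programs with bodies and heads in $[\wedge,\vee,\neg,\forall,\exists]$.

*Proof.* These are rows 1 and 7. For (1), note that the rules in lemma 14(1) are normal: their bodies are conjunctions of literals and their heads are atoms. ∎

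Erasing all terms and quantifiers turns a derivation in **QKC** into one in **KC**, and the argument for lemma 14(1) is propositional. In this way part (1) gives back the main theorem of de Jongh and Hendriks.

## 5 Comparing the logics

**Theorem 17.** The ten logics of definition 5 are pairwise distinct. Among HOS, E, DNS, CD and $\mathrm{CD}_2$, each contains only its defining schemes, except that rows 6 and 7 also contain E and $\mathrm{CD}_2$, and row 10 contains all five.

*Proof.* The positive statements are in lemma 1. For the negative ones we use six Kripke models. All are linearly ordered, so WEM holds in them. In each we fix an element $a$ of the domain of the root. All constants and function symbols take the value $a$, and predicates that are not mentioned are true everywhere. Note that DNS holds in any model with a greatest node, and HOS in any model with two nodes.

*Model 1* has nodes $0<1<2$ and domain $\{a\}$. Let $p$ hold at 1 and 2, and $q$ only at 2. This model satisfies $\mathbf{QKC}+\mathrm{CD}+\mathrm{DNS}$ and refutes HOS. So rows 1–7 do not contain HOS.

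*Model 2* has two nodes, with domains $\{a\}$ and $\{a,b\}$. Let $P$ hold of $b$ only. This model satisfies **QG3** and refutes E. So rows 1 and 8 do not contain E.

*Model 3* has nodes $0<1<\cdots$ and constant domain $\mathbb N$. Let $P(k)$ hold at $n$ iff $k<n$. This model satisfies $\mathbf{QKC}+\mathrm{CD}$ and refutes DNS. So rows 1, 2, 4 and 6 do not contain DNS.

*Model 4* has nodes $0<1<2$, with $D_0$ infinite and $D_1=D_2=D_0\cup\{b\}$, where $b\notin D_0$. Let $q$ hold at 1 and 2. Let $P$ hold of the elements of $D_0$ at every node, and of $b$ only at 2. At the root $\forall x(P(x)\vee q)$ holds and $\forall xP(x)\vee q$ fails.

A negation $\neg A$ holds at a node iff $A$ fails at 2. So E needs checking only at the root. Suppose $A(b,\vec d)$ holds at 2, with $\vec d$ in $D_0$. Choose $e\in D_0$ different from $a$ and from the elements of $\vec d$. Exchanging $b$ and $e$ is an automorphism of the structure at 2, so $A(e,\vec d)$ holds there. This proves E.

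All atoms are true at 2, so the truth of a formula there does not depend on the values of its free variables. The antecedent of $\mathrm{CD}_2$ is therefore never true. Thus the model satisfies $\mathbf{QKC}+\mathrm{E}+\mathrm{CD}_2+\mathrm{DNS}$, and rows 1–5 do not contain CD.

*Model 5* is model 4 with a predicate $S$ that holds of $a$ only, at every node. The argument for E is unchanged. Now $\exists y\neg S(y)\wedge\exists y\neg\neg S(y)$ holds, so $\mathrm{CD}_2$ fails. So rows 1–3 do not contain $\mathrm{CD}_2$.

*Model 6* has nodes $0<1<\cdots$, where $D_0$ and all differences $D_{n+1}\setminus D_n$ are countably infinite. Let $S$ hold of $a$ only. Let $P(d)$ hold at $n$ iff $n>0$ and $d\in D_{n-1}$. Then $\forall x\neg\neg P(x)$ and $\neg\forall xP(x)$ hold, so DNS fails.

To verify HOS, fix a node $n$ and finitely many parameters in $D_n$. For each $m>n$, the submodels generated by $n+1$ and by $m$ are isomorphic by a map that fixes $a$ and the parameters. Indeed, map $D_n$ bijectively onto $D_{m-1}$, fixing these elements, and match the successive differences of the domains. So a formula with these parameters has the same truth value at all nodes strictly above $n$. If $A$ and $\neg B$ both fail at $n$, then $B$ holds at all those nodes, and $A\to B$ holds at $n$.

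To verify E, suppose $\neg\neg\exists xA(x,\vec d)$ holds at $n$. Then $A(b,\vec d)$ holds at some $m\ge n$, with $b\in D_m$. If $b\in D_n$, put $e=b$. Otherwise choose $e\in D_n$ different from $a$ and from the elements of $\vec d$. Exchanging $b$ and $e$ is then an automorphism of the submodel generated by $m+1$. In either case $A(e,\vec d)$ holds at $m+1$. By linearity, $\neg\neg A(e,\vec d)$ holds at $n$.

Thus model 6 satisfies $\mathbf{QG3}+\mathrm{E}$. By lemma 1(3) it refutes an instance of CD. Since $\exists y\neg S(y)\wedge\exists y\neg\neg S(y)$ holds, it also refutes an instance of $\mathrm{CD}_2$. So rows 8 and 9 contain none of DNS, CD and $\mathrm{CD}_2$. ∎

In models 4–6 the truth of E depends on the valuation, and not just on the frame. This cannot be avoided.

**Corollary 18.** None of the logics in rows 2, 3, 4, 5 and 9 is the logic of a class of Kripke frames.

*Proof.* Let a frame validate WEM and E. Suppose that $u\le v$ and $b\in D_v\setminus D_u$. Make $P$ true of $b$ alone, exactly at the nodes $\geq v$. Then $\neg\exists xP(x)$ fails at $u$, so $\neg\neg\exists xP(x)$ holds at $u$ by WEM. But $\exists x\neg\neg P(x)$ fails at $u$, contrary to E.

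So the frame has a constant domain and validates CD. By theorem 17, the five logics contain WEM and E but not CD. ∎

The logic in row 6 is also Kripke incomplete, by a theorem of Ghilardi (1989).

Finally we add equality. Equations may now occur as atoms in bodies and heads, and they are interpreted by identity. Logics are required to contain the usual equality axioms. Let DE be the axiom $x=y\vee\neg\,x=y$.

**Theorem 19.** For $L(\beta,\eta)$ with equality, where $\wedge,\neg\in\beta$, the weakest intermediate predicate logic that characterizes strong equivalence is $\mathbf W(L)+\mathrm{DE}$. Rows 4 and 6 now give the same logic, and so do rows 5 and 7. The resulting eight logics are pairwise distinct.

*Proof.* The proofs of theorem 4 and of lemmas 6, 8–10 and 14 are unchanged. To see that DE is necessary, use
$$x=y\to Q(x,y),\quad\neg\,x=y\to Q(x,y)\ \models\ Q(x,y)$$
and substitute $x=y\vee\neg\,x=y$ for $Q(x,y)$.

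DE holds in here-and-there models. For completeness, take as the domain of $\langle Y,X\rangle$ the closed terms modulo the relation $(s=t)\in w$. By the equality axioms this is a congruence for both structures. By DE, an equation is in $w$ iff it is in $w^*$. So equations are correct both here and there, and lemmas 11 and 12 and theorem 13 follow as before.

Next we derive CD from WEM, E, $\mathrm{CD}_2$ and DE. Let $F=\exists z\exists y\,\neg\,y=z$. If $\neg F$, then all objects are equal by DE, and CD follows. If $\neg\neg F$, then $F$ follows by E. For a witness $z$, the formula $y=z$ can serve as $C$ in $\mathrm{CD}_2$, and again CD follows. With lemma 1(2), this gives the two identifications.

Models 1, 2, 3, 5 and 6 retain their properties when equality is read as identity, because the maps used in them are bijections. They satisfy DE and separate the eight logics. ∎

Only the verification of $\mathrm{CD}_2$ in model 4 breaks down with equality. It relied on no negated formula being able to distinguish two objects, and a negated equation does so.
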